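\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Nul}{\mathcal N}
\newcommand{\Reg}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\BD}{\geq_{\mathcal B}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{When Does a Longer Attention Span Buy More Information?\\
Normal Goods in Revealed Rational Inattention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pattanayak and Krishnamurthy translate rational inattention into consumer theory. The action selection policy is the bundle, the Blackwell order replaces the element-wise order, and expected utility is weighted by a multiplier called the attention span. We ask which information costs make information a \emph{normal good}: in every decision problem, a longer attention span should yield a Blackwell more informative policy. We consider convex, lower semicontinuous, Blackwell monotone costs that are finite on fully mixed policies. Our first result is a characterization. With at least three actions and more states than actions, a cost is normal if and only if it is a function of the Doeblin coefficient. The agent then behaves as if it paid for a probability of seeing the state and otherwise learned nothing. This range of dimensions is exact. Whenever there are at least three states and three actions, no strictly monotone cost is normal, and the normal posterior separable costs are the multiples of a single cost. Second, the characterization is stable, with a linear error bound that does not depend on the dimensions. Finally, in the same range, we give an exact revealed preference test for normality. A single observation can fail it.
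\end{abstract}

\section{Introduction}
Afriat's theorem~\cite{AF67} tests whether purchases are consistent with utility maximization, and Caplin and Dean~\cite{CD15} test whether state-dependent choices are consistent with costly information acquisition. Pattanayak and Krishnamurthy~\cite{PK21} connect the two tests by a dictionary. A consumption bundle corresponds to an action selection policy, and a larger bundle corresponds to a policy that is more informative in the sense of Blackwell~\cite{BW53}. To complete the correspondence they multiply expected utility by a free parameter $\lambda$, which they interpret as the agent's attention span.

Varying $\lambda$ in a fixed decision problem traces out the analog of an income expansion path. A basic question about such a path is whether it increases, that is, whether the goods are normal. For a consumer this is a mild requirement: all homothetic preferences and all additive concave utilities meet it. Which information costs meet it?

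\emph{Our key finding is that, with at least three actions and more states than actions, only all-or-nothing learning does.} Call a cost an \emph{erasure cost} if it describes an agent who pays $f(t)$ to see the state with probability $t$ and to see nothing otherwise. Such an agent chooses how often to look but has no choice about what to look at. In this sense flexible attention is incompatible with normality.

\begin{theorem*}[Informal]
Consider convex, lower semicontinuous, Blackwell monotone costs that vanish on uninformative policies and are finite on fully mixed ones. Let there be $n\ge3$ states and $m\ge3$ actions.\\
(S1) If $m<n$, a cost is normal if and only if it is an erasure cost. If normality fails by at most $\eps$, every sublevel set of the cost is within $22\eps$ of the corresponding sublevel set of one erasure cost.\\
(S2) For all such $m$ and $n$, no strictly monotone cost is normal, and a posterior separable cost is normal if and only if it is an erasure cost with linear $f$.
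\end{theorem*}

Statement (S1) assumes no separability, no differentiability and no symmetry across states. Its hypothesis compares only proportional utility functions, at one fixed prior.

\subsection*{Related Work}
Higher stakes do not lead to strictly less information~\cite{CLR20,DE22,YO22}. With two states and a uniformly posterior separable cost they lead to more information, and with three or more states there are costs for which they do not~\cite{YO22,WH}. For mutual information, the failure is known in information theory as the existence of sources that are not successively refinable~\cite{EC91}. These works give sufficient conditions and counterexamples. We are not aware of an earlier characterization of the costs under which the observed policy always becomes more informative. Sec.~\ref{sec:related} gives a closer comparison.

\subsection*{Terminology}
`Policy' means action selection policy. Lengthening the attention span, scaling up the stakes and scaling down the cost are the same operation.

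\subsection*{Outline of Results}
$\bullet$ \emph{Background:} Sec.~\ref{sec:background} defines the model, normal costs and erasure costs.\\
$\bullet$ \emph{Characterization:} Sec.~\ref{sec:main} states the main result (Theorem~\ref{thm:main}), shows that its range of dimensions is exact (Proposition~\ref{prop:sharp}), and treats larger action sets (Theorem~\ref{thm:many}).\\
$\bullet$ \emph{Robustness:} Sec.~\ref{sec:robust} shows that nearly normal costs are nearly erasure costs (Theorem~\ref{thm:stable}).\\
$\bullet$ \emph{Testing:} Sec.~\ref{sec:test} gives the test for finite datasets (Corollary~\ref{cor:test}) and an example.\\
The proofs are in the appendix.

\section{Background}\label{sec:background}
\subsection{Rational inattention with a variable attention span}
Let $\X=\{1,\dots,n\}$ be the set of states, $\pi_0$ a prior with full support, and $\A$ a set of $m$ actions. A policy is a row-stochastic matrix $p=(p(a|x))$ with rows $p_x$. The set of policies is $\Pol$. A policy is \emph{uninformative} if its rows are equal, and $\Nul$ is the set of such policies. For $\sigma:\X\to\A$, the policy $e_\sigma$ plays $\sigma(x)$ in state $x$. For $a\in\A$, the policy $e_a$ always plays $a$.

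We write $p'\BD p$, and call $p$ a garbling of $p'$, if $p=p'Q$ for some row-stochastic $m\times m$ matrix $Q$.

\begin{assumption}\label{as:cost}
The information cost $C:\Pol\to[0,\infty]$ is \emph{admissible}:\\
(A1) $C$ is convex and lower semicontinuous.\\
(A2) $C=0$ on $\Nul$, and $p'\BD p$ implies $C(p')\ge C(p)$.\\
(A3) $C(p)<\infty$ if all entries of $p$ are positive.
\end{assumption}

Convexity, monotonicity and the normalization are the usual conditions of~\cite[Theorem~2]{CD15}. Condition (A3) says that full information can be approached at a finite, possibly exploding, cost. Mutual information~\cite{MM15} and the log-likelihood ratio costs of~\cite{PST23} are admissible. A cost is \emph{strictly monotone} if $C(p')>C(p)$ whenever $C(p)<\infty$, $p'\BD p$ and $p\not\BD p'$.

An agent with utility $U:\X\times\A\to\mathbb R$ and attention span $\lambda>0$ solves
\begin{equation}\label{eq:agent}
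\max_{p\in\Pol}\ \lambda\sum_{x,a}\pi_0(x)\,p(a|x)\,U(x,a)-C(p).
\end{equation}
This is the model of~\cite[Corollary~1]{PK21}, written in terms of the policy. By (A2), no garbling raises the expected utility of a solution. Solutions therefore satisfy the No Improving Action Switches (NIAS) condition.

It is convenient to work with the \emph{regret matrix} of $U$ and three quantities derived from it:
\begin{equation}\label{eq:regret}
\begin{gathered}
r(x,a)=\pi_0(x)\Big(\max_b U(x,b)-U(x,a)\Big),\qquad s_a=\sum_x r(x,a),\\
\Delta(r)=\min_a s_a,\qquad \rho(r)=\sum_x\Big(\max_a r(x,a)-\min_a r(x,a)\Big).
\end{gathered}
\end{equation}
Action $a$ is a \emph{best action} in state $x$ if $r(x,a)=0$. It is optimal under the prior if $s_a=\Delta(r)$. The number $\Delta(r)$ is the value of perfect information, and $\rho(r)$ is the expected range of the utility. The regret matrices form the set $\Reg$ of nonnegative matrices with a zero in every row.

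For any real $n\times m$ matrix $r$, let $\ip rp=\sum_{x,a}r(x,a)p(a|x)$ and
\begin{equation}\label{eq:L}
L(r)=\min_{p\in\Pol}\{\ip rp+C(p)\}.
\end{equation}
Let $M(r)$ be the set of minimizers. The solutions of~\eqref{eq:agent} are the elements of $M(\lambda r)$.

\subsection{Normal costs and erasure costs}
\begin{definition}[Normal cost]\label{def:normal}
The cost $C$ is \emph{normal} if, for every $r\in\Reg$ and all $0<\lambda<\lambda'$, there exist $p\in M(\lambda r)$ and $p'\in M(\lambda' r)$ with $p'\BD p$.
\end{definition}
The definition asks only for one ordered pair of solutions. A cost that is not normal thus has a decision problem and two attention spans such that no solution at the longer span dominates any solution at the shorter one.

For a policy $p$, define
\begin{equation}\label{eq:delta}
\mu_a(p)=\min_x p(a|x),\qquad \delta(p)=1-\sum_a\mu_a(p).
\end{equation}
The number $1-\delta(p)$ is the Doeblin coefficient of $p$. It is known that $\delta(p)$ is the least $t$ such that $p$ can be implemented by seeing the state with probability $t$ and seeing nothing otherwise~\cite[Eq.~(1)]{MS}.

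\begin{definition}[Erasure cost]\label{def:erasure}
An \emph{erasure cost} has the form $f\circ\delta$, where $f:[0,1]\to[0,\infty]$ is convex, lower semicontinuous, finite on $[0,1)$, and satisfies $f(0)=0$.
\end{definition}

\section{Main Result. Characterization of Normal Information Costs}\label{sec:main}
\begin{theorem}[Normal costs are erasure costs]\label{thm:main}
Suppose $3\le m<n$ and $C$ is admissible. Then the following statements are equivalent:
\begin{enumerate}
\item $C$ is normal.
\item Whenever every state has a unique best action, problem~\eqref{eq:agent} has a solution whose rows agree in any two states with the same best action.
\item $C$ is an erasure cost.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:main}.

\subsection{Discussion of Theorem~\ref{thm:main}}
\begin{enumerate}
\item \emph{Increasing expansion paths are straight.} Under an erasure cost, problem~\eqref{eq:agent} has a solution $t\,e_\sigma+(1-t)\,e_j$. Here $\sigma$ selects best actions, $j$ is optimal under the prior, and $t$ depends on the problem only through $\lambda\Delta(r)$. The path is a line segment. For a consumer, straight expansion paths are a very special case of normality. Here normality implies that the paths can be chosen straight.

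\item \emph{Idea of the proof.} As $\lambda$ grows, the policy converges to $e_\sigma$. Normality therefore forces the agent to treat states with a common best action alike at every attention span. It follows that regret can be moved between two such states without changing $L$. Merging them leaves a state with no regret, in which every action is best. That state can exchange regret with every other state, like the blank square in a sliding puzzle. Using it, we show that $L$ depends only on the column sums $s_a$. A third action and (A2) then show that only the smallest column sum matters. Convex duality recovers $C$ from $L$.

\item \emph{Policies and attention strategies.} As in~\cite{PK21}, we order the policies, which the analyst observes. Under a weakly monotone cost the agent may also hold information that it does not use. Its private signals can then be nested although its policies are not, and Theorem~\ref{thm:main} does not classify such costs. For strictly monotone costs the two notions coincide; see the remark after Theorem~\ref{thm:many}.
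\end{enumerate}

Neither the range of dimensions nor the finiteness condition can be dropped.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $n,m\ge2$. If $m=2$ or $m\ge n$, some admissible normal cost is not an erasure cost. For all $n,m\ge 2$, some normal cost satisfying (A1) and (A2), but not (A3), is not an erasure cost.
\end{proposition}
The proof is in Appendix~\ref{app:sharp}.

\subsection{Extension to larger action sets}
The exceptions with $m\ge n$ rely on problems in which every state has its own best action. They do not include any of the standard costs. Recall that $C$ is \emph{posterior separable}~\cite{CDL22} if it is the expectation of a convex function of the posterior that vanishes at the prior. Equivalently,
\begin{equation}\label{eq:ps}
C(p)=\sum_a\psi\big(p(a|\cdot)\big),
\end{equation}
where $\psi:\mathbb R^n_+\to(-\infty,\infty]$ is convex and positively homogeneous, with $\psi(0)=\psi(\one)=0$.

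\begin{theorem}[Arbitrary action sets]\label{thm:many}
Suppose $n\ge3$, $m\ge3$ and $C$ is admissible.
\begin{enumerate}
\item If $C$ is normal, there is an erasure cost that equals $C$ on every policy using at most $n-1$ actions.
\item If $C$ is strictly monotone, it is not normal.
\item If $C$ is posterior separable, it is normal if and only if $C=\kappa\delta$ for a constant $\kappa\in[0,\infty)$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:many}.

\emph{Remark.} Statement (2) also holds for the unobserved attention strategies. Suppose the cost is defined on experiments with a finite set of at least $m$ signals, and is admissible and strictly monotone there. Its restriction to policies is then admissible and strictly monotone. An optimal experiment induces an optimal policy, which is a garbling of it with the same expected utility. Strict monotonicity makes the two Blackwell equivalent. Hence there are a utility and spans $\lambda<\lambda'$ such that no optimal experiment at $\lambda'$ dominates any optimal experiment at $\lambda$.

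\section{Related Works}\label{sec:related}
\emph{Normality and the value of information.} Whitmeyer~\cite{WH} asks which changes of a decision problem lead to more information for all priors and all uniformly posterior separable costs. With two states, these are the changes that add a convex function to the value function~\cite[Proposition~3.6]{WH}; sufficiency rests on Yoder~\cite{YO22}. With three or more states, only trivial changes qualify~\cite[Proposition~3.7]{WH}. That proof constructs a cost and a prior to suit the given change. Theorem~\ref{thm:many} reverses the quantifiers. For \emph{every} prior with full support and \emph{every} strictly monotone admissible cost, a failure occurs with three actions and a mere rescaling of the utility. Curello and Sinander~\cite{CS} study related comparative statics when payoffs depend on the posterior mean.

\emph{Normality and successive refinement.} When $C$ is mutual information, \eqref{eq:agent} is the Lagrangian form of a rate-distortion problem. The relation $p'\BD p$ is then the Markov condition of Equitz and Cover~\cite{EC91} for successive refinability, and they give a source with three letters that violates it. Theorem~\ref{thm:main} shows that, when $3\le m<n$, such examples exist for every admissible measure of information other than a function of the Doeblin coefficient.

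\emph{Normality and invariance under compression.} Caplin, Dean and Leahy~\cite{CDL22} single out mutual information among uniformly posterior separable costs by an invariance to merging states with identical payoffs. Our proof also merges states. It merges states that share only a best action, and it derives the invariance from normality.

\emph{Normal demand.} Revealed preference tests of normal demand, such as~\cite{CDD18}, compare several observations. One purchase at positive prices can always be explained by homothetic preferences. The test in Sec.~\ref{sec:test} restricts each observation separately.

\section{Robustness of the Characterization}\label{sec:robust}
Let $d(p,p')=\max_x\TV(p_x,p'_x)$, where $\TV$ is half the $\ell_1$ distance. Let $d_H$ be the associated Hausdorff distance. We measure a violation of normality by Le Cam's deficiency~\cite{LC64}.

\begin{definition}[Normality defect]\label{def:defect}
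The \emph{normality defect} of an admissible cost $C$ is
\[
\eps(C)=\sup_{r\in\Reg,\ 0<\lambda<\lambda'}\ \min\big\{d(p,p'Q):\ p\in M(\lambda r),\ p'\in M(\lambda'r),\ Q\text{ row-stochastic}\big\}.
\]
\end{definition}
The minimum is attained by compactness, so $C$ is normal exactly when $\eps(C)=0$.

\begin{theorem}[Stability]\label{thm:stable}
Suppose $3\le m<n$. For every admissible $C$ there is an erasure cost $f\circ\delta$ such that
\begin{equation}\label{eq:stable}
d_H\big(\{C\le c\},\{f\circ\delta\le c\}\big)\le 22\,\eps(C)\qquad\text{for all }c\in[0,\infty).
\end{equation}
The linear rate cannot be improved. There is $\beta>0$, depending on $n$ and $m$, with the following property. For every $t\in(0,1]$, some admissible $C$ has $\eps(C)\le t$, while $\{C\le0\}$ is at distance at least $\beta t$ from every nonempty sublevel set of every erasure cost.
\end{theorem}
The proof is in Appendix~\ref{app:stable}. We have not optimized the constant $22$.

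\section{Testing a Dataset for Normality}\label{sec:test}
The analyst observes $\mathcal D=\{\pi_0,\{p_k,U_k\}_{k=1}^K\}$. Let $r_k$ be the regret matrix of $U_k$, and let $\Delta_k=\Delta(r_k)$. As in~\cite{PK21}, a cost \emph{rationalizes} $\mathcal D$ if there are attention spans $\lambda_k>0$ with $p_k\in M(\lambda_kr_k)$ for all $k$. Define the \emph{erasure gap}
\begin{equation}\label{eq:gap}
\begin{split}
\gamma(p,r)&=\ip rp-(1-\delta(p))\Delta(r)\\
&=\sum_{x,a}r(x,a)\big(p(a|x)-\mu_a(p)\big)+\sum_a\mu_a(p)\big(s_a-\Delta(r)\big).
\end{split}
\end{equation}
Every term in the second line is nonnegative.

\begin{corollary}[Revealed normality]\label{cor:test}
Suppose $3\le m<n$ and $\Delta_k>0$ for all $k$. Then the following statements are equivalent:
\begin{enumerate}
\item An admissible normal cost rationalizes $\mathcal D$.
\item $\gamma(p_k,r_k)=0$ for all $k$.
\item For all $k$ and $a$, we have $p_k(a|x)=\mu_a(p_k)$ in every state $x$ where $a$ is not a best action, and $\mu_a(p_k)=0$ unless $a$ is optimal under the prior.
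\end{enumerate}
The attention spans in (1) can be taken equal if and only if, in addition, $(\Delta_k-\Delta_l)(\delta(p_k)-\delta(p_l))\ge0$ for all $k,l$. Moreover, every admissible cost that rationalizes $\mathcal D$ satisfies
\begin{equation}\label{eq:lower}
\eps(C)\ge\max_k\frac{\gamma(p_k,r_k)}{22\,\big(m\Delta_k+\rho(r_k)\big)}.
\end{equation}
\end{corollary}

The test retains content when utilities are unobserved. This is the situation in the YouTube study of~\cite{PK21}, which has $n=18$ and $m=8$.

\begin{corollary}[Unobserved utilities]\label{cor:unobs}
Suppose $3\le m<n$. Policies $p_1,\dots,p_K$ are rationalized by an admissible normal cost, for some utilities with a unique best action in every state, if and only if each row of each $p_k$ exceeds the vector $\mu(p_k)$ in at most one entry.
\end{corollary}
Both corollaries are proved in Appendix~\ref{app:test}.

\subsection*{Example. One observation rejects normality}
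Take four equally likely states and three actions. The correct actions are $\sigma=(1,1,2,3)$, and the utility is $1$ for a correct action and $0$ otherwise. In each state the agent plays the correct action with probability $0.8$ and each other action with probability $0.1$.

This observation satisfies NIAS, so it passes the tests of~\cite{CD15,PK21}. The policy is also a garbling of $e_\sigma$, so it shows no direct conflict with normality. However, $\Delta=0.5$, $\delta(p)=0.7$ and $\ip rp=0.2$, which gives $\gamma=0.05$. Every admissible cost that explains this observation therefore violates normality in some decision problem on the same states and actions.

\section{Conclusion and Future Work}
The dictionary of~\cite{PK21} carries rationalizability from consumers to inattentive agents, but normality behaves very differently on its two sides. For admissible costs with $3\le m<n$, it leaves only all-or-nothing learning. This conclusion is stable and can be tested one observation at a time. For $m\ge n\ge3$ we have determined the normal costs on policies with fewer than $n$ actions, and within the posterior separable class. We have not described the remaining normal costs in that range, or those that violate (A3).

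\begin{thebibliography}{99}
\bibitem{AF67} S.~N. Afriat. The construction of utility functions from expenditure data. \emph{International Economic Review}, 8(1):67--77, 1967.
\bibitem{CD15} A.~Caplin and M.~Dean. Revealed preference, rational inattention, and costly information acquisition. \emph{American Economic Review}, 105(7):2183--2203, 2015.
\bibitem{PK21} K.~Pattanayak and V.~Krishnamurthy. Unifying revealed preference and revealed rational inattention. arXiv:2106.14486, 2021.
\bibitem{BW53} D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24(2):265--272, 1953.
\bibitem{CLR20} C.~P. Chambers, C.~Liu and J.~Rehbeck. Costly information acquisition. \emph{Journal of Economic Theory}, 186, 2020.
\bibitem{DE22} T.~Denti. Posterior separable cost of information. \emph{American Economic Review}, 112(10), 2022.
\bibitem{YO22} N.~Yoder. Designing incentives for heterogeneous researchers. \emph{Journal of Political Economy}, 130(8), 2022.
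\bibitem{WH} M.~Whitmeyer. Making information more valuable. arXiv:2210.04418, version of April 2026.
\bibitem{EC91} W.~H.~R. Equitz and T.~M. Cover. Successive refinement of information. \emph{IEEE Transactions on Information Theory}, 37(2):269--275, 1991.
\bibitem{MM15} F.~Mat\v{e}jka and A.~McKay. Rational inattention to discrete choices: A new foundation for the multinomial logit model. \emph{American Economic Review}, 105(1):272--298, 2015.
\bibitem{PST23} L.~Pomatto, P.~Strack and O.~Tamuz. The cost of information: The case of constant marginal costs. \emph{American Economic Review}, 113(5), 2023.
\bibitem{MS} A.~Makur and J.~Singh. Doeblin coefficients and related measures. arXiv:2309.08475, 2023.
\bibitem{CDL22} A.~Caplin, M.~Dean and J.~Leahy. Rationally inattentive behavior: Characterizing and generalizing Shannon entropy. \emph{Journal of Political Economy}, 130(6), 2022.
\bibitem{CS} G.~Curello and L.~Sinander. The comparative statics of persuasion. arXiv:2204.07474, 2022.
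\bibitem{CDD18} L.~Cherchye, T.~Demuynck and B.~De~Rock. Normality of demand in a two-goods setting. \emph{Journal of Economic Theory}, 173, 2018.
\bibitem{LC64} L.~Le~Cam. Sufficiency and approximate sufficiency. \emph{Annals of Mathematical Statistics}, 35(4):1419--1455, 1964.
\bibitem{RO70} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We prove the central estimate with an error term, so that it also yields Theorem~\ref{thm:stable}.

\subsection{Preliminaries}
Extend $C$ by $+\infty$ outside $\Pol$. The function $L$ in~\eqref{eq:L} is finite and concave, hence continuous. The sets $M(r)$ are nonempty and compact, and $M$ has a closed graph. For a proper, convex, lower semicontinuous $C$, conjugate duality~\cite[Theorems~12.2 and~23.5]{RO70} gives
\begin{equation}\label{eq:dual}
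C(p)=\sup_r\{L(r)-\ip rp\},\qquad M(r)=\text{the superdifferential of $L$ at $r$}.
\end{equation}
We use three elementary facts.
\begin{itemize}
\item[(F1)] Adding a constant to a row of $r$ adds that constant to $L(r)$ and leaves $\rho(r)$ unchanged.
\item[(F2)] Permuting the columns of $r$ leaves $L(r)$ unchanged. Indeed, a permutation and its inverse are both garblings.
\item[(F3)] Let $j\in\A$ and $T\subseteq\A\setminus\{j\}$. If every column of $r$ in $T$ is entrywise at least column $j$, the minimum in~\eqref{eq:L} can be restricted to policies that use no action in $T$. Indeed, replacing these actions by $j$ raises neither the regret nor the cost.
\end{itemize}
Write $L_f$ and $M_f$ for the value and the solution set under the cost $f\circ\delta$.

\begin{lemma}\label{lem:erasure}
Every erasure cost is admissible and normal. For $r\in\Reg$,
\begin{equation}\label{eq:Lf}
L_f(r)=\min_{t\in[0,1]}\{(1-t)\Delta(r)+f(t)\}.
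\end{equation}
If $t$ attains this minimum, $\sigma$ selects best actions and $s_j=\Delta(r)$, then $e^t=t\,e_\sigma+(1-t)\,e_j$ belongs to $M_f(r)$.
\end{lemma}
\begin{proof}
The function $\delta$ is convex and continuous. It vanishes on $\Nul$ and is less than $1$ on positive policies. Since $\mu_b(pQ)\ge\sum_a\mu_a(p)Q_{ab}$, we have $\delta(pQ)\le\delta(p)$. The function $f$ is nondecreasing, because it is convex and minimized at $0$. So $f\circ\delta$ is admissible.

By~\eqref{eq:gap}, $\ip rp\ge(1-\delta(p))\Delta(r)$ for every $p$. On the other hand, $\ip r{e^t}=(1-t)\Delta(r)$ and $\delta(e^t)\le t$. This proves~\eqref{eq:Lf} and the optimality of $e^t$.

Let $t$ and $t'$ attain the minimum for $\lambda r$ and $\lambda'r$, where $\lambda<\lambda'$. If $\Delta(r)>0$, adding the two optimality inequalities gives $t\le t'$. If $\Delta(r)=0$, take $t=t'=0$. When $t<t'$, we obtain $e^t$ from $e^{t'}$ by keeping the action with probability $t/t'$ and playing $j$ otherwise. Hence $e^{t'}\BD e^t$.
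\end{proof}

\subsection{States with a common best action}
For $\sigma:\X\to\A$, let $\Reg_\sigma$ be the set of $r\ge0$ with $r(x,\sigma(x))=0$ for all $x$. Call $r\in\Reg_\sigma$ \emph{strict} if all its other entries are positive. For $\eta\ge0$, consider the following property.
\begin{quote}
$H(\eta)$: for every $\sigma$ and every $r\in\Reg_\sigma$, some $p\in M(r)$ satisfies $\TV(p_x,p_{x'})\le\eta$ whenever $\sigma(x)=\sigma(x')$.
\end{quote}
Strict matrices are dense in $\Reg_\sigma$, $\Pol$ is compact, and $M$ has a closed graph. It is therefore enough to check $H(\eta)$ for strict $r$. In particular, statement (2) of Theorem~\ref{thm:main} is equivalent to $H(0)$.

\begin{lemma}\label{lem:rows}
Every admissible $C$ satisfies $H(2\eps(C))$.
\end{lemma}
\begin{proof}
Let $r\in\Reg_\sigma$ be strict. For each integer $k\ge2$, choose $p^k\in M(r)$, $q^k\in M(kr)$ and a row-stochastic $Q^k$ with $d(p^k,q^kQ^k)\le\eps(C)$. For any positive policy $q$, optimality gives
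\[
\ip r{q^k}\le\ip rq+C(q)/k.
\]
By (A3) we may let $k\to\infty$ and then $q\to e_\sigma$. This shows $\ip r{q^k}\to0$. Since $r$ is strict, $q^k\to e_\sigma$.

Along a subsequence, $p^k\to p\in M(r)$ and $Q^k\to Q$, so $d(p,e_\sigma Q)\le\eps(C)$. Rows $x$ and $x'$ of $e_\sigma Q$ agree when $\sigma(x)=\sigma(x')$. The triangle inequality completes the proof.
\end{proof}

\subsection{Moving regret between states}
\begin{lemma}\label{lem:key}
Let $n,m\ge3$, and let $C$ be admissible and satisfy $H(\eta)$. Then there is an erasure cost $f\circ\delta$ such that
\begin{equation}\label{eq:key}
|L(r)-L_f(r)|\le11\,\eta\,\rho(r)
\end{equation}
for every real matrix $r$ in which two rows attain their minima at a common action.
\end{lemma}
\begin{proof}
By (F1) we may assume $r\in\Reg$. Let $s$, $\Delta$ and $\rho$ denote the quantities~\eqref{eq:regret} of this initial matrix. Note that $\rho=\sum_x\|r_x\|_\infty$ and that $s_a\le\rho$ for all $a$.

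\emph{Moves.} Suppose rows $x\neq x'$ of a matrix $\tilde r\in\Reg$ both vanish at some action $a$, and let $0\le w\le\tilde r_x$. A \emph{move} subtracts $w$ from row $x$ and adds it to row $x'$. Its \emph{size} is $\|w\|_\infty$. Let $\hat r$ be the resulting matrix. Since $w_a=0$, both matrices lie in one set $\Reg_\sigma$ with $\sigma(x)=\sigma(x')=a$. Take $p\in M(\tilde r)$ as in $H(\eta)$. Because $w\ge0$,
\[
L(\hat r)\le\ip{\hat r}p+C(p)=L(\tilde r)+w\cdot(p_{x'}-p_x)\le L(\tilde r)+\eta\|w\|_\infty .
\]
The same argument applies with $\tilde r$ and $\hat r$ exchanged. So a move changes $L$ by at most $\eta$ times its size. Moves preserve column sums, and a move into a zero row is always allowed.

Let $\one_a\in\mathbb R^{\A}$ be the unit vector of action $a$. Let $N_a(s)$ be the matrix whose first row is $s-s_a\one_a$, whose second row is $s_a\one_a$, and whose other rows are zero.

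\emph{Step 1: empty row 3.} Two rows of $r$ share a zero. Move one of them entirely onto the other, leaving a zero row $z$. If $z\ne3$, move all of row $3$ into row $z$. Neither move increases the sum of the sup norms of the rows. Their total size is at most $2\rho$.

\emph{Step 2: reach some $N_a(s)$.} Let $a$ be an action at which row $1$ now vanishes. Take each $x\notin\{1,3\}$ in turn, and let $w$ be row $x$ with its entry at $a$ replaced by zero. Move $w$ into the zero row $3$, and from there into row $1$. The second move is allowed because both rows vanish at $a$. These moves have total size at most $2\rho$.

Every row except the first is now a multiple of $\one_a$, so these rows have a common zero. Move each row $x\ge4$ into row $2$. This has total size at most $s_a\le\rho$, and the result is $N_a(s)$.

\emph{Step 3: switching from $N_a(s)$ to $N_b(s)$, for $b\ne a$.} Move $s_b\one_b$ from row $1$ into row $3$. Rows $1$ and $2$ now both vanish at $b$, so we can move row $2$ into row $1$. Finally, move row $3$ into row $2$. The result is $N_b(s)$. This \emph{switch} has total size $2s_b+s_a\le3\rho$.

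\emph{Step 4: equalize the column sums.} Fix $j$ with $s_j=\Delta$. After at most one switch we are at $N_a(s)$ with $a\neq j$. Each column $c\ne a$ of this matrix has $s_c$ in row $1$ and zeros elsewhere. Replace $s_c$ by $\Delta$ for all $c\notin\{a,j\}$. These columns are entrywise at least column $j$ both before and after the replacement. By (F3), $L$ does not change.

Since $m\ge3$, there is an action $b\notin\{a,j\}$. Switch to $N_b$, at total size $2\Delta+s_a\le3\rho$. Then replace $s_a$ by $\Delta$, which again leaves $L$ unchanged by (F3). We have reached $N_b(\Delta\one)$.

All the moves together have size at most $(2+2+1+3+3)\rho=11\rho$. Therefore
\begin{equation}\label{eq:ell}
|L(r)-\ell(\Delta)|\le11\,\eta\rho,\qquad\text{where }\ell(v)=L\big(v\,N_b(\one)\big)\text{ for }v\ge0 .
\end{equation}
By (F2), the function $\ell$ does not depend on $b$, and hence does not depend on $r$.

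\emph{Step 5: construct $f$.} The function $\ell$ is concave, continuous and nondecreasing. An uninformative policy gives $0\le\ell(v)\le v$. Positive policies with arbitrarily small regret have finite cost, so $\ell(v)/v\to0$ as $v\to\infty$. Define
\[
f(t)=\sup_{v\ge0}\{\ell(v)-(1-t)v\},\qquad t\in[0,1].
\]
Then $f$ is nonnegative, convex, lower semicontinuous and finite on $[0,1)$, and $f(0)=0$.

For all $v$ and $t$ we have $\ell(v)\le(1-t)v+f(t)$. For $v=0$, equality holds at $t=0$. For $v>0$, the function $\ell$ has a supergradient in $[0,\ell(v)/v]\subseteq[0,1]$, and equality holds when $1-t$ is that supergradient. Thus $\ell(\Delta)=L_f(r)$ by~\eqref{eq:Lf}, and~\eqref{eq:ell} becomes~\eqref{eq:key}.
\end{proof}

\subsection{Completing the proof}
\textbf{Statement (1)$\Rightarrow$(2).} Apply Lemma~\ref{lem:rows} with $\eps(C)=0$.

\noindent\textbf{Statement (2)$\Rightarrow$(3).} Property $H(0)$ holds. Since $m<n$, every matrix has two rows that attain their minima at a common action. Lemma~\ref{lem:key} gives $L=L_f$ everywhere, and~\eqref{eq:dual} gives $C=f\circ\delta$.

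\noindent\textbf{Statement (3)$\Rightarrow$(1).} This is part of Lemma~\ref{lem:erasure}.\qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
Let $\Nul\subseteq S\subseteq S'\subseteq\Pol$, where $S$ and $S'$ are compact, convex and closed under garbling. Define
\[
C_{S,S'}(p)=\min\{\theta\in[0,1]:\ p\in(1-\theta)S+\theta S'\},
\]
with the value $\infty$ outside $S'$. This cost satisfies (A1) and (A2), and its zero set is $S$. It satisfies (A3) if $S'=\Pol$.

Let $q$ and $q'$ minimize $\ip r\cdot$ over $S$ and $S'$. Then
\begin{equation}\label{eq:layers}
L(\lambda r)=\min\{\lambda\ip rq,\ \lambda\ip r{q'}+1\}.
\end{equation}
So $q$ is optimal up to a threshold value of $\lambda$, possibly infinite, and $q'$ is optimal beyond it. The cost is therefore normal if, for each $r\in\Reg$, we can choose $q'\BD q$. When $S'=\Pol$, we may take $q'=e_\sigma$ for any selection $\sigma$ of best actions. If $\sigma$ is injective, $e_\sigma$ dominates every policy.

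The nonempty sublevel sets of erasure costs have the form
\begin{equation}\label{eq:balls}
D_\tau=\{\delta\le\tau\}=\tau\Pol+(1-\tau)\Nul,\qquad\tau\in[0,1].
\end{equation}
We will use the set
\[
S_*=\{p\in\Pol:\ p(a|x)\le3\,p(a|x')\text{ for all }a,x,x'\},
\]
familiar from local differential privacy. It is compact, convex, closed under garbling, and contains $\Nul$. It contains informative policies, so $S_*\ne D_0$. For $\tau>0$, some policy in $D_\tau$ has a column with both a zero and a positive entry, so $S_*\neq D_\tau$. Hence $C_{S_*,\Pol}$ is not an erasure cost.

\emph{Case $m=2$.} Take $C_{S_*,\Pol}$, and let $q$ minimize $\ip r\cdot$ over $S_*$. Replace each row $x$ of $q$ by a row of $q$ that gives $\sigma(x)$ the largest probability. The new policy lies in $S_*$ and has no larger regret. Its rows depend only on $\sigma(x)$, so it is a garbling of $e_\sigma$.

\emph{Case $n=2$.} Take $C_{S_*,\Pol}$ again. If the two states share a best action $a$, let $q=q'=e_a$. Otherwise $\sigma$ is injective.

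\emph{Case $m\ge n\ge3$.} Take $C_{S,\Pol}$, where $S$ is the convex hull of the policies that have two equal rows. If $\sigma$ is not injective, then $e_\sigma\in S$ and we let $q=q'=e_\sigma$. If it is injective, then $e_\sigma\BD q$. So the cost is normal. The set $S$ contains a policy with $\delta=1$, namely $e_\sigma$ for any $\sigma$ with exactly two values. It does not contain $e_\sigma$ for injective $\sigma$, since that policy is an extreme point of $\Pol$ with distinct rows. Thus $S$ is not of the form~\eqref{eq:balls}.

\emph{Dropping (A3).} The cost $C_{\Nul,S_*}$ is normal, because every policy dominates every uninformative one. It is infinite at some positive policies, so it is not an erasure cost.\qed

\section{Proof of Theorem~\ref{thm:many}}\label{app:many}
Let $C$ be normal. Lemmas~\ref{lem:rows} and~\ref{lem:key} give an $f$ such that $L(r)=L_f(r)$ whenever two rows of $r$ attain their minima at a common action.

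\subsection{Statement (1)}
Suppose $p$ uses only actions in $B\subseteq\A$, where $|B|\le n-1$. Fix $b\in B$. For a real matrix $r$, form $r^B$ by replacing every column outside $B$ with a copy of column $b$. Then $\ip{r^B}p=\ip rp$. By (F3), $L(r^B)$ is the minimum of $\ip r\cdot+C$ over policies supported on $B$. Hence $L(r^B)\ge L(r)$, and~\eqref{eq:dual} gives
\[
C(p)=\sup_r\{L(r^B)-\ip{r^B}p\}.
\]
The same formula holds for $f\circ\delta$ and $L_f$. Every row of $r^B$ attains its minimum in $B$, and $|B|<n$. So $L(r^B)=L_f(r^B)$, and $C(p)=f(\delta(p))$.

\subsection{Statement (2)}
Fix distinct actions $a,b,c$ and a map $\sigma$ from $\X$ onto $\{a,b\}$. For $0<t<1$, let
\[
E^t=t\,e_\sigma+(1-t)\,e_c,\qquad Z^t=t\,e_\sigma+(1-t)\,e_b .
\]
Replacing $c$ by $b$ shows that $E^t\BD Z^t$. The converse fails. Column $b$ of $E^t$ is nonzero and vanishes on $\sigma^{-1}(a)$, whereas every nonzero column of $Z^t$ is positive there. By statement (1), $C(Z^t)=f(t)$. We claim that
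\begin{equation}\label{eq:Et}
f(t)>0\quad\Longrightarrow\quad C(E^t)=f(t).
\end{equation}

If $f(t)>0$, then $f$ has a subgradient $v>0$ at $t$. Since $\sigma$ is not constant, there is a strict $r\in\Reg_\sigma$ with all column sums equal to $v$. By Lemma~\ref{lem:erasure}, $E^t\in M_f(r)$. In every matrix near $r$, each row $x$ attains its minimum at $\sigma(x)$. As $n\ge3$, we get $L=L_f$ near $r$. The two superdifferentials at $r$ agree, so $E^t\in M(r)$ by~\eqref{eq:dual}. Hence $C(E^t)=L_f(r)-(1-t)v=f(t)$, which proves~\eqref{eq:Et}.

If $f(1/2)>0$, then $E^{1/2}$ and $Z^{1/2}$ have the same finite cost. If $f(1/2)=0$, the informative policy $Z^{1/2}$ costs the same as an uninformative one. In both cases $C$ is not strictly monotone.

\subsection{Statement (3)}
The cost $\kappa\delta$ is normal by Lemma~\ref{lem:erasure}. It has the form~\eqref{eq:ps} with $\psi(v)=\kappa(\pi_0\cdot v-\min_xv_x)$. Conversely, let $C$ be normal and of the form~\eqref{eq:ps}.

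\emph{The function $f$ is linear.} Homogeneity of $\psi$ and statement (1) give $C(E^t)=t\,C(e_\sigma)=t\,f(1)$. Suppose $f(t)>0$ for some $t\in(0,1)$. Then~\eqref{eq:Et} gives $f(t)=tf(1)$. So $f(1)$ is finite, and the convex function $f$ meets its chord at an interior point, which makes it linear. Otherwise $f=0$ on $[0,1)$, and $f(1)=0$ by lower semicontinuity. In both cases $f(t)=\kappa t$ with $\kappa\in[0,\infty)$.

\emph{The function $\psi$ is piecewise linear.} Applied to policies with two actions, statement (1) gives
\[
\psi(v)+\psi(\one-v)=\kappa\Big(\max_xv_x-\min_xv_x\Big),\qquad v\in[0,1]^n .
\]
On each simplex $\{1\ge v_{x_1}\ge\dots\ge v_{x_n}\ge0\}$ the right side is linear, and both terms on the left are finite and convex. So $\psi$ is affine on each simplex, and linear since $\psi(0)=0$. It is therefore determined by its values $g(T)=\psi(\one_T)$ at the indicator vectors of the sets $T\subseteq\X$. These values satisfy
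\begin{equation}\label{eq:compl}
g(T)+g(\X\setminus T)=\kappa\qquad\text{for }\emptyset\ne T\ne\X .
\end{equation}

Let $w_x=g(\{x\})$. It suffices to prove that
\begin{equation}\label{eq:add}
g(T)=\sum_{x\in T}w_x\qquad\text{for all }T\neq\X .
\end{equation}
Indeed, \eqref{eq:compl} then gives $\sum_xw_x=\kappa$. The functions $\psi(v)$ and $w\cdot v-\kappa\min_xv_x$ are linear on each simplex and agree at its vertices, so they are equal. Summing over the columns of $p$ gives $C(p)=\kappa\delta(p)$.

\emph{Case $n\ge4$.} Let $T_1,T_2,T_3$ be a partition of $\X$ into nonempty sets. The deterministic policy with these cells uses $3\le n-1$ actions and has $\delta=1$. By statement (1), $g(T_1)+g(T_2)+g(T_3)=\kappa$. With~\eqref{eq:compl}, this gives $g(T_1\cup T_2)=g(T_1)+g(T_2)$. Now~\eqref{eq:add} follows by induction.

\emph{Case $n=3$.} Let $\omega=w_1+w_2+w_3-\kappa$. By~\eqref{eq:compl}, $g(\{x,x'\})=w_x+w_{x'}-\omega$ for $x\ne x'$. Subadditivity of $\psi$ gives $\omega\ge0$, and~\eqref{eq:add} holds if $\omega=0$. Suppose $\omega>0$. For $v$ supported on $\{x,x'\}$, piecewise linearity gives
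\begin{equation}\label{eq:edge}
\psi(v)=w\cdot v-\omega\min\{v_x,v_{x'}\}.
\end{equation}

Label three of the actions $1,2,3$, and read indices modulo $3$. Let $(h_1,h_2,h_3)=(1,2,2)$. Set $r(x,x)=0$ and $r(x,x+1)=\omega h_x$, and set all other entries of $r$ equal to a large constant. We consider $\lambda\in\{1/4,3/4\}$.

The cost $C$ is Lipschitz on $\Pol$. If the constant is large enough, optimal policies therefore put no mass on the large entries, since shifting such mass to the entry $(x,x)$ would lower the objective. Write $p(x+1|x)=y_x$ and $p(x|x)=1-y_x$. By~\eqref{eq:edge},
\[
\ip{\lambda r}p+C(p)=\sum_xw_x+\omega\sum_x\big(\lambda h_xy_x-\min\{y_x,1-y_{x+1}\}\big).
\]
If $y_x>1-y_{x+1}$, a small decrease of $y_x$ strictly lowers this expression. So an optimal $y$ maximizes $\sum_x(1-\lambda h_x)y_x$ subject to $y\ge0$ and $y_x+y_{x+1}\le1$ for all $x$. The vertices of this polytope are $0$, the three unit vectors and $(\frac12,\frac12,\frac12)$.

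For $\lambda=1/4$ the weights are $(\frac34,\frac12,\frac12)$. The unique maximizer is $(\frac12,\frac12,\frac12)$, whose policy has rank $3$. For $\lambda=3/4$ the weights are $(\frac14,-\frac12,-\frac12)$. The unique maximizer is $(1,0,0)$, whose policy has rank $2$. Garbling cannot increase rank, so $C$ is not normal. This contradiction proves $\omega=0$.\qed

\section{Proof of Theorem~\ref{thm:stable}}\label{app:stable}
\emph{The bound.} Let $h=22\,\eps(C)$. Since $m<n$, Lemmas~\ref{lem:rows} and~\ref{lem:key} give an $f$ with $|L(r)-L_f(r)|\le h\rho(r)$ for all real $r$. Let $C_1,C_2$ be the costs $C$ and $f\circ\delta$ in either order, and let $L_1,L_2$ be their values.

Let $\mathcal V$ be the set of matrices in which each row sums to zero and has $\ell_1$ norm at most $2h$. Then $\min_{V\in\mathcal V}\ip rV=-h\rho(r)$. On the space of real matrices, define
\[
\widetilde C(p)=\min\{C_2(p'):\ p-p'\in\mathcal V\}.
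\]
This function is proper and convex, and it is lower semicontinuous by compactness. It satisfies
\[
\min_p\{\ip rp+\widetilde C(p)\}=L_2(r)-h\rho(r)\le L_1(r),
\]
where the minimum is over all real matrices. Conjugate duality gives $\widetilde C\le C_1$. Hence every $p$ with $C_1(p)\le c$ lies within distance $h$ of a policy $p'$ with $C_2(p')\le c$. Using both orders proves~\eqref{eq:stable}.

\emph{The rate.} We use the notation of Appendix~\ref{app:sharp}. Let $\beta=\min_\tau d_H(S_*,D_\tau)$. This is positive, because $D_\tau$ depends continuously on $\tau$ and never equals $S_*$. Put $S_t=tS_*+(1-t)\Nul$ and $C=C_{S_t,\Pol}$, so that $\{C\le0\}=S_t$.

Fix $r$ and $\lambda<\lambda'$. By~\eqref{eq:layers}, either one policy is optimal at both spans, or a policy in $S_t$ is optimal at $\lambda$. Every policy in $S_t$ is within distance $t$ of an uninformative policy, which is a garbling of any policy. Thus $\eps(C)\le t$.

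For $\tau\le t$ we have $D_\tau=tD_{\tau/t}+(1-t)\Nul$. Adding a common compact convex summand does not change the Hausdorff distance between compact convex sets, as their support functions show. Hence $d_H(S_t,D_\tau)=t\,d_H(S_*,D_{\tau/t})\ge\beta t$. For $\tau>t$, the inclusions $S_t\subseteq D_t\subseteq D_\tau$ give $d_H(S_t,D_\tau)\ge d_H(S_t,D_t)\ge\beta t$.\qed

\section{Proofs of Corollaries~\ref{cor:test} and~\ref{cor:unobs}}\label{app:test}
\subsection{Corollary~\ref{cor:test}}
\textbf{The bound~\eqref{eq:lower}.} Let $r\in\Reg$ and $p\in M(\lambda r)$. Put $h=22\,\eps(C)$, and take $f$ from Theorem~\ref{thm:stable}. There is a policy $p'$ with $d(p,p')\le h$ and $f(t)\le C(p)$, where $t=\delta(p')$. Corresponding entries of $p$ and $p'$ differ by at most $h$, so $\delta(p)\le t+mh$.

The policy $e^t$ of Lemma~\ref{lem:erasure} has $f(\delta(e^t))\le C(p)$. By Theorem~\ref{thm:stable} again, there is a policy $p''$ with $d(p'',e^t)\le h$ and $C(p'')\le C(p)$. Optimality of $p$ gives
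\[
\ip rp\le\ip r{p''}\le(1-t)\Delta(r)+h\rho(r).
\]
Therefore
\begin{equation}\label{eq:gapbound}
\gamma(p,r)\le h\big(m\Delta(r)+\rho(r)\big),
\end{equation}
which implies~\eqref{eq:lower}.

\noindent\textbf{Statement (1)$\Rightarrow$(2).} Use~\eqref{eq:gapbound} with $h=0$.

\noindent\textbf{Statement (2)$\Leftrightarrow$(3).} Statement (3) says that every term in the second line of~\eqref{eq:gap} vanishes.

\noindent\textbf{Statement (2)$\Rightarrow$(1).} Let $t_k=\delta(p_k)$. Since $\gamma(p_k,r_k)=0$, formula~\eqref{eq:Lf} shows that
\begin{equation}\label{eq:tk}
p_k\in M_f(\lambda_kr_k)\iff t_k\text{ minimizes }f(t)-\lambda_k\Delta_k\,t\text{ on }[0,1].
\end{equation}
The right side holds for $f(t)=t+t^2$ and $\lambda_k=(1+2t_k)/\Delta_k$.

\noindent\textbf{Equal attention spans.} By Theorem~\ref{thm:main}, a normal cost that rationalizes $\mathcal D$ is an erasure cost. If the $\lambda_k$ are equal, adding the optimality inequalities in~\eqref{eq:tk} for $k$ and $l$ gives $(\Delta_k-\Delta_l)(t_k-t_l)\ge0$.

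Conversely, suppose (2) and these inequalities hold. Let $\phi(t)=\max\{\Delta_k:t_k\le t\}$, where the empty maximum is $0$, and let $f(t)=\int_0^t\phi$. The function $\phi$ is nondecreasing. It is at most $\Delta_k$ to the left of $t_k$ and at least $\Delta_k$ to the right. So~\eqref{eq:tk} holds with every $\lambda_k=1$.\qed

\subsection{Corollary~\ref{cor:unobs}}
Suppose a normal cost rationalizes the policies, for utilities with unique best actions. Inequality~\eqref{eq:gapbound} does not require $\Delta(r)>0$, and it gives $\gamma(p_k,r_k)=0$. By~\eqref{eq:gap}, row $x$ of $p_k$ can exceed $\mu(p_k)$ only at the best action of state $x$.

Conversely, suppose the stated condition holds, and fix $k$. If $\delta(p_k)>0$, each row $x$ exceeds $\mu(p_k)$ at exactly one action $\sigma(x)$. The map $\sigma$ is not constant, because every column attains its minimum. If $\delta(p_k)=0$, let $\sigma$ be any nonconstant map. In both cases, choose a strict $r_k\in\Reg_\sigma$ with all column sums equal to $1$, and set $U_k(x,a)=-r_k(x,a)/\pi_0(x)$. Then $\Delta_k=1$ and $\gamma(p_k,r_k)=0$, so Corollary~\ref{cor:test} applies.\qed

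\end{document}
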